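# The Limits of Quadratic Majorization for Chain and Tree CRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

Majorization methods train conditional random fields with quadratic upper bounds on the log-partition function. This article determines how tight such bounds can be on chains and trees. The *looseness* of a bound is the largest factor by which its curvature, in some direction, exceeds that of another valid bound. Consider $N$ variables with a fixed number $m\ge3$ of labels, where every label has probability at least $e^{-B}$ given the other variables. For large $N$ and $26\log\log N\le B\le\sqrt N$, the best looseness that can be guaranteed is $\Theta(B\min\{B,\log N\}\log N)$ on chains. It is $\Theta(B\log^2N)$ on trees and on graphs of any fixed tree-width. The lower bounds apply to every quadratic bound, regardless of computational cost. A nested dissection algorithm matches them with $O(N)$ rank-one updates, in any feature dimension. In contrast, passing quadratic messages along a chain, as Jebara and Choromanska do, can force looseness $\Omega(N/\log N)$ with $B=O(\log N)$.

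## 1 Introduction

Training a conditional random field (CRF) [1] requires optimizing a log-partition function. Majorization replaces this function with a quadratic that lies above it and touches it at the current parameter. Classical examples are the bounds of Böhning [2] and of Jaakkola and Jordan [3]. Jebara and Choromanska [4] gave an adaptive bound for general log-linear models and extended it to graphical models by passing quadratic messages on a junction tree. Stochastic variants followed [5, 6]. Excess curvature shortens the steps of all these methods. For two outcomes the best quadratic is known [7, 8]. We ask how much excess is unavoidable for structured outputs.

The curvature of a valid bound is a sub-Gaussian variance proxy for the features, so concentration inequalities for Markov chains and trees apply [9, 10, 11, 12]. For chains, these scale with the mixing time, which can be exponential in the strength of the potentials. They also make no comparison with the best proxy for the given features. Dolgopyat and Sarig [13] give two-sided estimates for inhomogeneous chains in terms of local oscillations, but for the variance and with constants that depend on ellipticity. John's theorem [14] supplies a quadratic within a factor $d$ of optimal, where $d$ is the number of features. We know of no earlier guarantee that is independent of $d$ and polynomial in the potential strength and $\log N$.

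This article gives such a guarantee and proves that its order is optimal. The algorithm combines the local bound of [4] with the martingale method [15] and a nested dissection ordering [16]. On chains it also uses blocks on the scale of the mixing time, as in [11]. The lower bound adapts the classical pairing of the triangular matrix with the Hilbert matrix [17], which is closely related to factorization norm bounds in discrepancy theory [18].

Section 2 defines looseness and states the main theorem. Section 3 examines quadratic messages. Section 4 gives the algorithm, Section 5 gives the matching examples and Section 6 discusses what remains open. Full proofs are in the Supplement.

## 2 Looseness of a Partition Function Bound

Let $y=(y_1,\dots,y_N)$, where each variable takes one of $m\ge2$ labels, and let
$$Z(\theta)=\sum_y\prod_c h_c(y_c)\exp\big(\theta^\top f_c(y_c)\big),\qquad h_c>0,\quad f_c(y_c)\in\mathbb R^d .$$
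The scope of each factor $c$ is a clique of a graph $G$ on the variables. Fix an expansion point $\tilde\theta$. Probabilities and expectations refer to the model distribution $p$ at $\tilde\theta$. With $f=\sum_cf_c$ and $\mu=\mathbb Ef$, define
$$\Psi(\lambda)=\log\frac{Z(\tilde\theta+\lambda)}{Z(\tilde\theta)}-\lambda^\top\mu=\log\mathbb E\,e^{\lambda^\top(f-\mu)} .$$

A quadratic upper bound on $\log Z$ that is tight at $\tilde\theta$ must have gradient $\mu$ there, so only its curvature is free. Call a symmetric matrix $\Sigma$ *valid* if $\Psi(\lambda)\le\frac12\lambda^\top\Sigma\lambda$ for all $\lambda$. Valid matrices are positive semi-definite because $\Psi\ge0$. Along a single line, the least possible curvature is
$$\sigma^2(\lambda)=\sup_{s\ne0}\frac{2\Psi(s\lambda)}{s^2}.$$
The *looseness* $\rho(\Sigma)$ is the least $\rho\ge0$ such that $\lambda^\top\Sigma\lambda\le\rho\,\sigma^2(\lambda)$ for all $\lambda$. Equivalently (Lemma 1), it is the least $\rho\ge0$ such that
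$$\Sigma\preceq\rho\,\Sigma'\quad\text{for every valid }\Sigma'.$$

Looseness measures the progress that one majorization step certifies. By Lemma 2 of [4], a bound of looseness $\rho\ge1$ certifies at least $1/\rho$ times the gain of any competing bound, under any convex constraints. The factor is sharp for an unregularized step constrained to the worst line.

Call the model *$B$-soft* if $p(y_v=a\mid\text{all other variables})\ge e^{-B}$ always holds. For example, suppose the ranges of the log-potentials touching any one variable sum to at most $B_0$. Then the model is $(B_0+\log m)$-soft.

For a class of graphs, let $\rho^*(N,B)$ be the supremum of $\inf_{\Sigma\text{ valid}}\rho(\Sigma)$ over all $B$-soft models on $N$-vertex graphs in the class. The features and their dimension are arbitrary.

**Theorem 1** *Fix $m\ge3$ and $k\ge1$. For all sufficiently large $N$ and all $B$ with $26\log\log N\le B\le\sqrt N$,*
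$$\rho^*(N,B)=\begin{cases}\Theta\big(B\,\min\{B,\log N\}\,\log N\big)&\text{for chains},\\[2pt] \Theta\big(B\log^2N\big)&\text{for trees, and for tree-width at most }k.\end{cases}$$
*The constants depend only on $m$ and $k$. The upper bounds hold for all $m\ge2$, $N\ge2$ and $B\ge\log m$.*

The upper bounds follow from Theorems 3 and 4, and the lower bounds from Theorem 5.

## 3 Quadratic Messages

The junction tree algorithm of [4] summarizes each subtree by one exponentiated quadratic per separator configuration. We first show that this design is costly however the quadratics are chosen.

Take a Markov chain with labels $\pm1$. Let $y_1$ be uniform, and let the transition matrix $P$ flip the label with probability $\varepsilon=1/(4N)$. Use the single feature $f=y_N$ and set $\tilde\theta=0$. This model is $(2\log 4N)$-soft. Its log-partition function is $\log\cosh\theta$, so the optimal curvature is $1$.

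A *quadratic sweep* is a family of quadratics in $\theta$ that satisfies $q_0(0)=0$ and, for all $\theta$, $a=\pm1$ and $1\le t<N$,
$$q_N(a;\theta)\ge a\theta,\qquad e^{q_t(a;\theta)}\ge\sum_xP(a,x)\,e^{q_{t+1}(x;\theta)},\qquad e^{q_0(\theta)}\ge\tfrac12\sum_ae^{q_1(a;\theta)} .$$

**Theorem 2** *On this model, the bound $q_0$ produced by any quadratic sweep has looseness at least $(N-1)/(2\log4N)$.*

The particular recursion of [4] loses more. In the accumulating form written out in its supplement (Algorithm 5), a child's matrix is added once for every label summed over. On this chain the curvature therefore at least doubles at each step and reaches $2^{\Omega(N)}$. The algorithm below has looseness $O(\log^3N)$ on the same chain, for any features.

## 4 Dissection Bounds for Graphical Models

We use Theorem 1 of [4] in the following form. Take weights $\alpha_1,\dots,\alpha_m>0$ and vectors $g_1,\dots,g_m$. Put $z_a=\sum_{i\le a}\alpha_i$ and $\nu_a=\sum_{i\le a}\alpha_ig_i/z_a$, and let
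$$S=\sum_{a=2}^m\beta\Big(\log\frac{\alpha_a}{z_{a-1}}\Big)(g_a-\nu_{a-1})(g_a-\nu_{a-1})^\top,\qquad\beta(x)=\frac{\tanh(x/2)}{2x}\in\big(0,\tfrac14\big],\tag{1}$$
with $\beta(0)=\frac14$. Then for all $\lambda$,
$$\sum_a\frac{\alpha_a}{z_m}e^{\lambda^\top(g_a-\nu_m)}\le e^{\frac12\lambda^\top S\lambda}.\tag{2}$$

An *elimination forest* is a rooted forest on the variables in which every edge of $G$ joins a vertex to one of its ancestors. Let $T_v$ consist of $v$ and its descendants. For a vertex set $U$, let $\partial U$ be its neighbors in $G$ outside $U$. Abbreviate $\partial T_v$ to $\partial v$; this is a set of ancestors of $v$. The *width* of the forest is $\max_v|\partial v|$. Let $C(v)$ be the set of factors whose deepest variable is $v$.

---
**Algorithm 1** DissectionBound

---
Input: the factors, $\tilde\theta$ and an elimination forest. Initialize $\Sigma=0$.

For each $v$ (children before parents) and each assignment $u$ of $\partial v$:

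1. For each label $a$ of $y_v$, set
$$\alpha_a=\prod_{c\in C(v)}h_c(u,a)\,e^{\tilde\theta^\top f_c(u,a)}\prod_{x\text{ child of }v}z_x(u,a),$$
$$g_v(u,a)=\sum_{c\in C(v)}f_c(u,a)+\sum_{x\text{ child of }v}\mu_x(u,a).$$
2. Apply Equation 1 to these weights and vectors. Name the resulting $z_m,\nu_m,S$ as $z_v(u),\mu_v(u),S_v(u)$.
3. Add $S_v(u)$ to $\Sigma$.

Output: the product of $z_v$ over the roots, the sum of $\mu_v$ over the roots, and $\Sigma$.

---

In step 1, each function reads only the coordinates of $(u,a)$ on which it depends. The messages carry values and gradients but no curvature, and each local matrix enters $\Sigma$ exactly once. For width at most $w$, the output is a sum of at most $Nm^{w+1}$ rank-one terms. Write $H_n=\sum_{i\le n}1/i$.

**Theorem 3** *Algorithm 1 returns $Z(\tilde\theta)$, $\mu$ and a valid $\Sigma$. If the model is $B$-soft and the forest has $L$ levels and width at most $w$, then*
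$$\rho(\Sigma)\le2(w+1)\,m^{w+1}\,B\,L\,H_N .$$
*A graph of tree-width $k\ge1$ has such a forest with $w\le3k+2$ and $L=O(k\log N)$.*

The subtrees at one level are independent once their boundaries are fixed. Pushing $i$ of them in the same direction costs only $O(Bi)$ in log-probability. Hence the $i$-th largest contribution at that level is $O(B\sigma^2(\lambda)/i)$, and summing over $i$ and the levels gives the result.

On a chain, the dissection need not go beyond the mixing scale. Set
$$J=\min\big\{\lceil B/\log2\rceil,\ \lceil\log_2(N+1)\rceil\big\},\qquad R=2^J .$$
Call the vertices $s_j=jR\le N$ the *skeleton*, and make $s_{j+1}$ a child of $s_j$. The other vertices form *gaps* of at most $R-1$ vertices each. Bisect each gap recursively at a middle vertex, which takes at most $J$ levels. Hang each gap below the skeleton vertex on its right, and hang the final gap below the last skeleton vertex. If the skeleton is empty, simply bisect the whole chain. The resulting forest has width at most $2$.

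**Theorem 4** *For a $B$-soft chain and this forest, Algorithm 1 achieves*
$$\rho(\Sigma)\le6m^3(J+8m)\,B\,H_N .$$

## 5 Lower Bounds for Every Quadratic

**Theorem 5** *There is an absolute constant $c>0$ with the following property. Fix $m\ge3$, let $N$ be sufficiently large, and let $26\log\log N\le B\le\sqrt N$. Then there is a $B$-soft chain model on $N$ variables for which every valid $\Sigma$ has*
$$\rho(\Sigma)\ge c\,B\min\{B,\log N\}\log N,$$
*and a $B$-soft tree model on $N$ variables for which every valid $\Sigma$ has*
$$\rho(\Sigma)\ge c\,B\log^2N .$$
*Each model has at most $N$ features, all of them single-variable indicators.*

Both models consist of independent copies of a gadget with labels $\{0,1,*\}$. Set $b=B/13$ and $\varepsilon=e^{-4b}$, and let
$$D=\big\lfloor\min\{b,\tfrac14\log_2N\}\big\rfloor\ \text{ for the chain},\qquad D=\big\lfloor\tfrac14\log_2N\big\rfloor\ \text{ for the tree}.$$
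Put $\ell=2^D$, and let $K\ge1$ be the least power of two with $KD\ge b$.

A gadget is generated from its root outward. With probability $1-3\varepsilon$ a variable follows an *ideal rule*, and otherwise it takes a uniformly random label. The ideal label of the root is $0$, and the ideal rule always follows a $0$ with a $0$.

**Chain gadget.** The root is followed by $K$ segments of $\ell$ sites. If the variable preceding a segment is nonzero, the segment ideally reads $1^\tau*^{\ell-\tau}$ with $\tau$ uniform on $\{0,\dots,\ell-1\}$. This is achieved by a Markov rule. Site $s$ writes $*$ with probability $1/(\ell-s+1)$ and $1$ otherwise, provided its predecessor is $1$, or $s=1$ and its predecessor is $*$. For $s>1$, a $*$ is followed by a $*$.

**Tree gadget.** Take a complete binary tree with $K\ell$ leaves. Ideally, a child of $0$ or $1$ copies its parent, and a child of $*$ is uniform. The $K$ subtrees rooted at depth $\log_2K$ are the segments. Their leaves, numbered from left to right, are the sites.

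In both gadgets, feature $X_{j,s}$ indicates that site $s$ of segment $j$ has label $1$. The transition probabilities are the $h_c$, and $\tilde\theta=0$.

Each feature is so rarely active that it needs curvature only $O(1/B)$ on its own. However, a single rare event at the root lets all segments display staircase patterns at little further cost. Covering all these staircases forces some diagonal entry of $\Sigma$ to be $\Omega(D)$. Combining independent gadgets with weights $i^{-1/2}$, the usual sequence separating $\ell_2$ from weak $\ell_2$, contributes the last factor of $\log N$.

The large feature dimension is unnecessary for many algorithms. Suppose that, with $p$ fixed, a rule outputs $M\Sigma M^\top$ when each $f_c$ is replaced by $Mf_c$. The full-rank bounds of [4] and Algorithm 1 have this property. Taking $M=\lambda^\top$ for a bad direction $\lambda$ shows that every such rule suffers the looseness of Theorem 5 already with $d=1$.

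## 6 Discussion

Under the conditions of Theorem 1, nested dissection gives quadratic bounds whose worst-case looseness is optimal up to a constant. When $B$ is of order $\log N$, the optimum on chains is $\Theta(\log^3N)$, while quadratic sweeps can lose a nearly linear factor. When $B=o(\log N)$, trees are strictly harder than chains.

The results concern curvature at one expansion point and do not determine the total number of training iterations. The constants have not been optimized, and the algorithm has not been tested empirically. The sharp order for two labels remains open, as does the best dependence on $m$ and the tree-width.

---

# Supplementary Material

## Supplement for Section 2

**Lemma 1** *For every $\lambda$, $\sigma^2(\lambda)=\inf\{\lambda^\top\Sigma'\lambda:\Sigma'\text{ valid}\}$.*

**Proof of Lemma 1** By definition, every valid $\Sigma'$ has $\lambda^\top\Sigma'\lambda\ge\sigma^2(\lambda)$. For the converse, let $\lambda\ne0$, $r=\max_y\|f(y)\|$ and $0<\eta<1$. Write an arbitrary vector as $s\lambda+x$ with $x\perp\lambda$. Convexity and Hoeffding's lemma give
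$$\Psi(s\lambda+x)\le(1-\eta)\Psi\Big(\frac{s\lambda}{1-\eta}\Big)+\eta\Psi\Big(\frac x\eta\Big)\le\frac{s^2\sigma^2(\lambda)}{2(1-\eta)}+\frac{r^2\|x\|^2}{2\eta}.$$
The right side defines a valid $\Sigma'$ with $\lambda^\top\Sigma'\lambda=\sigma^2(\lambda)/(1-\eta)$. Let $\eta\to0$. ∎

The next estimate is standard, and it is used in both the upper and the lower bounds.

**Lemma 2** *If events $E$ and $E'$ each have probability at least $e^{-A}$, then*
$$\lambda^\top\big(\mathbb E[f\mid E]-\mathbb E[f\mid E']\big)\le\sqrt{8A\,\sigma^2(\lambda)} .$$

**Proof of Lemma 2** Put $\delta=\lambda^\top(\mathbb E[f\mid E]-\mu)$. Jensen's inequality gives $e^{-A}e^{s\delta}\le e^{\Psi(s\lambda)}\le e^{s^2\sigma^2(\lambda)/2}$ for all real $s$. Optimizing over $s$ yields $|\delta|\le\sqrt{2A\sigma^2(\lambda)}$. The same holds for $E'$, and the triangle inequality finishes the proof. ∎

## Supplement for Section 3

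**Proof of Theorem 2** By backward induction, $q_t(a;\theta)\ge\log\mathbb E[e^{\theta y_N}\mid y_t=a]$. In particular $q_t(a;0)\ge0$. Since $q_0(0)=0$ and all transition probabilities are positive, forward induction gives $q_t(a;0)=0$.

Each message thus touches the function it bounds at $0$ and shares its derivative there:
$$q_t(a;\theta)=a\,c_t\theta+\tfrac12\kappa_t(a)\theta^2,\qquad c_t=(1-2\varepsilon)^{N-t}\ge\tfrac12 .$$
Let $\kappa_t=\min_a\kappa_t(a)$, and note that $\kappa_N\ge0$. Keeping only the term $x=-a$ in the sweep inequality gives
$$\tfrac12\big(\kappa_t(a)-\kappa_{t+1}\big)\theta^2\ge-\log4N-a(c_t+c_{t+1})\theta .$$
At $\theta=-2a\log4N$, the right side is at least $\log4N$. Therefore $\kappa_t\ge\kappa_{t+1}+1/(2\log4N)$, and so $\kappa_1\ge(N-1)/(2\log4N)$.

Finally, $q_0(\theta)\ge q_1(a;\theta)-\log2$. Letting $\theta\to\infty$ shows that $q_0$ has curvature at least $\kappa_1$. The optimal curvature is $1$. ∎

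## Supplement for Section 4

Fix $\lambda$ and write $\sigma^2=\sigma^2(\lambda)$. For a vertex set $U$, let $F_U$ be the sum of $f_c$ over the factors whose scope meets $U$. The *oscillation* of a real function is its maximum minus its minimum.

In a $B$-soft model, every label has probability at least $e^{-B}$ given any subset of the other variables, by averaging. Hence any assignment to $i$ variables has probability at least $e^{-Bi}$.

**Lemma 3** *In a $B$-soft model, let $U_1,\dots,U_n$ be disjoint vertex sets with no edges between them. Suppose $|\partial U_i|\le w$ and $v_i\in U_i$. For an assignment $u$ of $\partial U_i$, let $o_i(u)$ be the oscillation of*
$$a\mapsto\mathbb E[\lambda^\top F_{U_i}\mid y_{\partial U_i}=u,\ y_{v_i}=a].$$
*Then*
$$\sum_i\sum_uo_i(u)^2\le8(w+1)\,m^w\,B\,H_N\,\sigma^2 .$$

**Proof of Lemma 3** Fix a configuration $x$ of all the variables, and write $o_i=o_i(x_{\partial U_i})$. Renumber so that $o_1\ge\dots\ge o_n$.

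Fix $j\le n$ and let $W=\bigcup_{i\le j}\partial U_i$. This set is disjoint from every $U_i$, and no factor meets two of the $U_i$. Given $y_W$, the blocks $y_{U_1},\dots,y_{U_j}$ and the block of all remaining variables are mutually independent. The conditional law of $y_{U_i}$ depends only on $y_{\partial U_i}$.

Let $E$ be the event that $y_W=x_W$ and that each $y_{v_i}$, $i\le j$, takes a label maximizing the conditional mean in the statement. Define $E'$ in the same way with minimizing labels. Each event fixes at most $(w+1)j$ variables.

Factors meeting none of $U_1,\dots,U_j$ have the same conditional mean under $E$ and $E'$. So Lemma 2 gives
$$j\,o_j\le\sum_{i\le j}o_i=\lambda^\top\big(\mathbb E[f\mid E]-\mathbb E[f\mid E']\big)\le\sqrt{8(w+1)Bj\,\sigma^2}.$$
Thus $o_j^2\le8(w+1)B\sigma^2/j$, and
$$\sum_io_i(x_{\partial U_i})^2\le8(w+1)BH_N\sigma^2 .$$
Now average over a uniformly random $x$. Each assignment of $\partial U_i$ occurs with probability at least $m^{-w}$, which proves the claim. ∎

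**Proof of Theorem 3**

*Messages.* The scope of a factor is a clique, so it lies on one root-to-leaf path of the forest. It therefore meets $T_v$ exactly when its deepest variable is in $T_v$. Factors in $C(v)$ have scope within $\partial v\cup\{v\}$, and $\partial x\subseteq\partial v\cup\{v\}$ for each child $x$ of $v$. Hence step 1 is well defined.

By induction from the leaves, $z_v(u)$ is the sum over $y_{T_v}$ of the product of the factors meeting $T_v$. Likewise,
$$\frac{\alpha_a}{z_v(u)}=p(y_v=a\mid y_{\partial v}=u),$$
$$g_v(u,a)=\mathbb E[F_{T_v}\mid y_{\partial v}=u,\ y_v=a],\qquad\mu_v(u)=\mathbb E[F_{T_v}\mid y_{\partial v}=u].$$
In particular, the first two outputs are $Z(\tilde\theta)$ and $\mu$.

*Validity.* The definition of $g_v$ gives the telescoping identity
$$f(y)-\mu=\sum_v\Delta_v,\qquad\Delta_v=g_v(y_{\partial v},y_v)-\mu_v(y_{\partial v}).$$
Reveal the variables one at a time, ancestors first. Those revealed before $v$ include $\partial v$ and lie outside $T_v$. Given them, $y_v$ has law $p(\cdot\mid y_{\partial v})$. By Inequality 2 and positive semi-definiteness,
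$$\mathbb E\big[e^{\lambda^\top\Delta_v}\mid\text{earlier variables}\big]\le e^{\frac12\lambda^\top S_v(y_{\partial v})\lambda}\le e^{\frac12\sum_u\lambda^\top S_v(u)\lambda}.$$
The last quantity is deterministic. Integrating out the variables in reverse order gives $\Psi(\lambda)\le\frac12\lambda^\top\Sigma\lambda$.

*Looseness.* Let $o_v(u)$ be the oscillation of $a\mapsto\lambda^\top g_v(u,a)$. In Equation 1, each $\nu_{a-1}$ is a convex combination of the $g_i$, and $\beta\le\frac14$. Therefore
$$\lambda^\top\Sigma\lambda\le\frac m4\sum_v\sum_uo_v(u)^2.\tag{3}$$
For the vertices $v$ at any one level, the sets $T_v$ are disjoint and have no edges between them. Applying Lemma 3 to each of the $L$ levels gives the stated bound.

*The forest.* Every $N$-vertex graph of tree-width $k$ has a rooted tree decomposition of depth $O(\log N)$ with bags of size at most $3k+3$ [19]. Assign each vertex to the highest bag containing it, and arrange the vertices assigned to each bag in a path. Hang this path below the path of the nearest ancestor bag that has one.

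The highest bags of two adjacent vertices are both at or above a bag they share. The result is thus an elimination forest, and it has $O(k\log N)$ levels.

Let $x\in\partial v$. Then $x$ shares a bag with a vertex of $T_v$, and that bag is at or below the bag of $v$. As an ancestor of $v$, the vertex $x$ also lies in a bag at or above that of $v$. By the running intersection property, $x$ belongs to the bag of $v$. So $|\partial v|\le3k+2$. ∎

**Proof of Theorem 4** Let $\Lambda=24m^2BH_N\sigma^2$, which is the bound of Lemma 3 for $w=2$. We estimate the sum in Inequality 3.

*Gap vertices.* At any one level of the bisection, the sets $T_v$ from all the gaps are disjoint, non-adjacent intervals. The gap vertices therefore contribute at most $J\Lambda$.

*Skeleton vertices.* Suppose the skeleton $s_1,\dots,s_n$ is nonempty. Then $R\le N$, so $J=\lceil B/\log2\rceil$ and $R\ge e^B$.

Let $U_j$ consist of $s_j$ and its two neighboring gaps. Let $r_j$ be the oscillation in Lemma 3 for the pair $(U_j,s_j)$, maximized over boundary assignments. Applying the lemma separately to even and odd $j$ gives $\sum_jr_j^2\le2\Lambda$.

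Put $\omega_j=\max_uo_{s_j}(u)$. With $s_0=0$, we have $T_{s_j}=\{s_{j-1}+1,\dots,N\}$. In particular $T_{s_n}=U_n$, so $\omega_n=r_n$. For $j<n$, define
$$\Phi(u,a,x)=\mathbb E\big[\lambda^\top F_{T_{s_j}}\mid y_{s_{j-1}}=u,\ y_{s_j}=a,\ y_{s_{j+1}}=x\big],$$
omitting $u$ when $j=1$. The Markov property gives two facts.

- Changing only $a$ changes $\Phi$ by at most $r_j$. Factors that miss $U_j$ have conditional means that do not depend on $a$.
- Changing only $x$ changes $\Phi$ by at most $\omega_{j+1}$. The difference $F_{T_{s_j}}-F_{T_{s_{j+1}}}$ involves only variables up to $s_j$, and $F_{T_{s_{j+1}}}$ has conditional mean $g_{s_{j+1}}(a,x)$.

Let $Q(a,x)=p(y_{s_{j+1}}=x\mid y_{s_j}=a)$. Every one-step transition probability is at least $e^{-B}$. By coupling, any two rows of $Q$ are within total variation distance $(1-e^{-B})^R\le\frac12$.

Since $\lambda^\top g_{s_j}(u,a)=\sum_xQ(a,x)\Phi(u,a,x)$, the difference between labels $a$ and $a'$ equals
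$$\sum_xQ(a,x)\big[\Phi(u,a,x)-\Phi(u,a',x)\big]+\sum_x\big[Q(a,x)-Q(a',x)\big]\Phi(u,a',x).$$
Hence $\omega_j\le r_j+\frac12\omega_{j+1}$. The triangle inequality gives $\|\omega\|_2\le2\|r\|_2$, so $\sum_j\omega_j^2\le8\Lambda$.

Each skeleton vertex has at most $m$ boundary assignments, so the skeleton contributes at most $8m\Lambda$. Inequality 3 now gives $\lambda^\top\Sigma\lambda\le\frac m4(J+8m)\Lambda$, as claimed. ∎

## Supplement for Section 5

Throughout, $N$ is large. Then $b\ge2\log\log N$ is also large, $D\ge1$ and $K\le2b$.

Let $L$ be the number of vertices on a longest path from the root of a gadget. For the chain, $L=K\ell+1\le2b\,2^b+1$. For the tree, $L=\log_2(2K\ell)\le\log_2N$, while $e^{2b}\ge\log^4N$. In both cases,
$$3\varepsilon L\le e^{-2b}\le\tfrac18 .\tag{4}$$

**Lemma 4** *Each gadget is $12b$-soft, and each of its features has mean at most $e^{-2b}$. For every $\tau\in\{0,\dots,\ell-1\}^K$, there is an event $E_\tau$ of probability at least $e^{-9KD}$ such that*
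$$\big|\,\mathbb E[X_{j,s}\mid E_\tau]-\mathbf 1[s\le\tau_j]\,\big|\le\tfrac18\qquad\text{for all }j,s.$$

**Proof of Lemma 4** All root and transition probabilities are at least $\varepsilon$. Given the other variables, the probability of a label is proportional to a product of at most three of them. The normalizing sum is at most $1$. So this probability is at least $\varepsilon^3=e^{-12b}$.

A variable is $0$ whenever it and all its ancestors follow the ideal rule. The bound on the means follows from Inequality 4.

*Chain.* Let $E_\tau$ say that the root is $*$ and that segment $j$ reads $1^{\tau_j}*^{\ell-\tau_j}$ for every $j$. On this event $X_{j,s}=\mathbf 1[s\le\tau_j]$. Its probability is at least
$$\varepsilon(1-3\varepsilon)^{K\ell}\ell^{-K}\ge\tfrac12\,\varepsilon\,2^{-KD}.$$

*Tree.* Let $E_\tau$ prescribe the following labels.

- All vertices of depth at most $\log_2K$ are $*$.
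- In segment $j$, the path from the segment's root to leaf $\tau_j+1$ is labeled $*$.
- A child that leaves this path is labeled $1$ if it is a left child and $0$ if it is a right child.

Apart from the root, this fixes $2K-2+2KD\le4KD$ vertices, each with parent $*$. The probability is therefore at least $\varepsilon\,3^{-4KD}$.

The fixed set is closed under taking ancestors, so the other variables still follow the original transition rule. Each leaf $s\le\tau_j$ is at or below a fixed $1$. Each leaf $s>\tau_j+1$ is at or below a fixed $0$. Such a leaf fails to copy that label with probability at most $3\varepsilon L\le\frac18$. Leaf $\tau_j+1$ has label $*$, so its feature is $0$.

In both gadgets, $p(E_\tau)\ge e^{-4b-5KD}\ge e^{-9KD}$, because $KD\ge b$. ∎

**Lemma 5** *Every valid matrix $\Sigma$ for one gadget has a diagonal entry of at least $D/(1152\pi^2)$.*

**Proof of Lemma 5** For $t\in\{1,\dots,\ell\}$, define $\phi(t)\in\mathbb R^\ell$ by $\phi(t)_s=1/(t-s)$ for $s\ne t$ and $\phi(t)_t=0$. Hilbert's inequality [20] states that the matrix with these columns has operator norm at most $\pi$. Thus, for uniformly random $t$,
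$$\mathbb E\,\phi(t)\phi(t)^\top\preceq\frac{\pi^2}{\ell}I .$$
Direct summation and symmetry give
$$\gamma:=\mathbb E\sum_{s<t}\phi(t)_s=\frac1\ell\sum_{i=1}^{\ell-1}\frac{\ell-i}{i}=H_\ell-1\ge\frac D2,\qquad\mathbb E\|\phi(t)\|_1=2\gamma .$$

Draw independent uniform $t_1,\dots,t_K$ and independent uniform signs $\xi_1,\dots,\xi_K$. Let $\lambda$ equal $\xi_j\phi(t_j)$ on segment $j$. The signs cancel the off-diagonal blocks of $\mathbb E\lambda\lambda^\top$, so
$$\mathbb E\,\lambda^\top\Sigma\lambda\le\frac{\pi^2}{\ell}\operatorname{tr}\Sigma .\tag{5}$$

Set $(\tau_j^+,\tau_j^-)=(t_j-1,0)$ if $\xi_j=1$, and $(\tau_j^+,\tau_j^-)=(0,t_j-1)$ otherwise. Let
$$\delta=\mathbb E[f\mid E_{\tau^+}]-\mathbb E[f\mid E_{\tau^-}].$$
By Lemma 4, $\delta_{j,s}$ is within $\frac14$ of $\xi_j\mathbf 1[s<t_j]$. Averaging over the $t_j$ and $\xi_j$ gives
$$\mathbb E\,\lambda^\top\delta\ge K\big(\gamma-\tfrac14\cdot2\gamma\big)\ge\frac{KD}4 .$$

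On the other hand, Lemma 2 and validity give $\lambda^\top\delta\le\sqrt{72KD\,\lambda^\top\Sigma\lambda}$ for every draw. By Jensen's inequality and Inequality 5,
$$\frac{K^2D^2}{16}\le72KD\,\frac{\pi^2}{\ell}\operatorname{tr}\Sigma .$$
So the average diagonal entry, $\operatorname{tr}\Sigma/(K\ell)$, is at least $D/(1152\pi^2)$. ∎

**Lemma 6** *Let $X_1,\dots,X_n$ be independent Bernoulli variables with means at most $e^{-2b}$, and suppose $H_n\le e^b/b$. For any signs $\xi_i$ and any real $s$,*
$$\log\mathbb E\exp\Big(s\sum_i\frac{\xi_i}{\sqrt i}(X_i-\mathbb EX_i)\Big)\le\frac5b\cdot\frac{s^2}2 .$$

**Proof of Lemma 6** The left side is $\sum_i\psi_i(s\xi_i/\sqrt i)$, where $\psi_i(x)=\log\mathbb Ee^{x(X_i-\mathbb EX_i)}$.

We always have $\psi_i(x)\le|x|$. So the indices $i<s^2/b^2$ contribute at most
$$|s|\sum_{i<s^2/b^2}i^{-1/2}\le\frac{2s^2}b .$$

For the other indices, the argument of $\psi_i$ lies in $[-b,b]$. There $\psi_i''(x)$ is at most the tilted success probability, which is at most $e^{|x|}\,\mathbb EX_i\le e^{-b}$. Since $\psi_i(0)=\psi_i'(0)=0$, these indices contribute at most $e^{-b}H_ns^2/2\le s^2/(2b)$. Adding the two contributions proves the lemma. ∎

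**Proof of Theorem 5** A gadget has at most $2K\ell\le4bN^{1/4}\le N^{3/4}$ vertices. Take $n=\lfloor N^{1/4}\rfloor$ independent copies, each with its own features. Add independent uniform variables to reach $N$, and join the pieces into one chain or one tree with constant factors.

If $m>3$, split label $0$ into $m-2$ equally likely copies, independently at each variable. This leaves the law of the features unchanged. By Lemma 4 the model is $(12b+\log m)$-soft, and hence $B$-soft for large $N$.

Let $\Sigma$ be any valid matrix. Its principal block for each gadget is valid for that gadget. By Lemma 5, gadget $i$ has a coordinate vector $e_i$ with $e_i^\top\Sigma e_i\ge D/(1152\pi^2)$.

Put $\lambda=\sum_i\xi_i\,e_i/\sqrt i$. For uniformly random signs, the mean of $\lambda^\top\Sigma\lambda$ is $\sum_ie_i^\top\Sigma e_i/i$. Some choice of signs therefore gives
$$\lambda^\top\Sigma\lambda\ge\frac{D\,H_n}{1152\pi^2}.$$

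The selected features are independent, with means at most $e^{-2b}$. Also $H_n\le1+\log N\le e^b/b$, since $b\ge2\log\log N$ and $N$ is large. Lemma 6 gives $\sigma^2(\lambda)\le5/b$. Consequently
$$\rho(\Sigma)\ge\frac{b\,D\,H_n}{5760\pi^2}.$$

Here $b=B/13$ and $H_n\ge\log(n+1)\ge\frac14\log N$. Finally, $D=\Omega(\min\{B,\log N\})$ for the chain and $D=\Omega(\log N)$ for the tree. ∎
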